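# Limits of Relay Surveillance of a Faster Fixed-Course Target

Claude

*Autonomous unpublished manuscript*

**Abstract**—A target holding a known course in the plane is to be watched by $N$ identical slower observers with range $R$. The speed ratio is any fixed rational number in $(0,1)$, and the initial positions are given and may coincide. For one observer the optimum is known in closed form, and using only the best-placed observer yields at least $1/N$ of the longest unbroken watch. It is shown that, unless P = NP, no polynomial-time method guarantees the fraction $N^{-1+\delta}$ for any $\delta>0$. More generally, if all observers start at distance at least $RN^{\theta}$ from the target, $0\le\theta<2$, then the approximation ratio $O(N^{1-\theta/2})$ is attained in polynomial time, and any smaller exponent is NP-hard. For $1\le\theta<2$, the same exponent is optimal for the additive loss in total observation time.

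## I. Introduction

Surveillance of a faster target by a single vehicle cannot last long, so a sustained watch must be passed from one observer to the next. Range-limited surveillance goes back to Koopman's report on search [1], and Lewin and Breakwell treated the duration of contact as a differential game [2]. For a faster target that holds its course, the observation phase was solved in [3]. Weintraub, Von Moll, Garcia, Casbeer, and Pachter [4] added the approach phase. They obtained the optimal headings and the observation time in closed form, and they listed additional observers among the future extensions. This paper examines how far that extension can go.

Recent work on surveillance by slower teams treats two pursuers. Braun et al. gave partial results against a turn-limited evader [5]. Rubio and Ruiz found the value of the game in which an agile evader starts inside the union of two sensing disks [6]. Neither work addresses the approach of a large team.

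Handovers have also been studied algorithmically. For stationary sensors and a known trajectory, a greedy rule minimizes their number [7]. The time for which drones without battery limits film prescribed scenes can be maximized in polynomial time [8], whereas minimizing the number of trackers for many targets is NP-complete [9].

The closest hardness results concern covering a line segment with mobile sensors. Bar-Noy, Rawitz, and Terlecky proved hardness for sensors that differ in battery or radius [10]. Gaspers et al. proved that the least total movement is hard to approximate within $\rho^{1-\varepsilon}$, where $\rho$ is the ratio of the largest radius to the smallest [11]. With equal radii, the latter problem is solvable in polynomial time.

Here there is one target, its path is a known straight line, and the observers are identical. Even so, the trivial use of [4], which is to send the best observer alone, has essentially the best worst-case guarantee available in polynomial time, unless P = NP. Better guarantees become possible as the observers start farther away. The reason is that an observer at distance $d$ can make contact during a window that is longer than any one contact by a factor of order at least $\sqrt{d/R}$. This ratio determines both the size of the hard teams and the freedom available to a planner, and so the exponents match. One case is not settled. For the total observation time with no restriction on distance, the optimal exponent is only located between $1/2$ and $2/3$.

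Three standard ideas are used: the reduction from 3-Partition to sequencing with separator jobs [12], iterated rounding [13], [14], and earliest-deadline list scheduling [15]. The new ingredients are a realization of the separators by identical observers and a multiscale rule for shortening contacts.

Section II formulates the problem, and Section III describes all contacts available to one observer. Section IV constructs the hard teams, and Section V gives the algorithms. The theorems are assembled in Section VI. Section VII contains two scenarios, and Section VIII concludes.

## II. Problem Formulation

The model is that of [4], with $N\ge2$ observers. Units are chosen so that the range $R$ and the target's speed both equal one. The target is at $T(t)=(0,t)$ for $t\ge0$. Observer $i$ controls its heading $\psi_i$:

$$\dot O_i=\alpha(\cos\psi_i,\sin\psi_i),\qquad O_i(0)=P_i .$$

The speed ratio $\alpha\in(0,1)$ is a fixed rational number, and $\beta\triangleq\sqrt{1-\alpha^2}$. Implied constants depend only on $\alpha$. The input is the list of points $P_i\in\mathbb Q^2$, written in binary. Observers may share a starting point, and collisions are ignored.

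The target is *observed* at time $t$ if $|O_i(t)-T(t)|\le1$ for some $i$. Two objectives are considered:

- $U^*$ is the maximum length of an interval throughout which the target is observed (the *unbroken watch*).
- $V^*$ is the maximum measure of the set of times at which it is observed (the *total time*).

As in [4], the time at which observation begins is free. Define

$$d\triangleq\min_i|P_i|,\qquad \Gamma\triangleq1+\frac{N}{\sqrt{1+d}} .$$

## III. Single Observer: Shifts and Windows

Consider one observer starting at $P=(x,y)$. By symmetry, take $x\ge0$.

**Definition 1.** An interval $[s,t]$, $0\le s\le t$, is a *shift* if some point $M$ satisfies

$$|M-P|\le\alpha s,\qquad |M-T(s)|\le1,\qquad |M-T(t)|\le1+\alpha(t-s).\tag{1}$$

The *window* is the set of $t$ for which $[t,t]$ is a shift, that is, $\{t\ge0:|P-T(t)|\le1+\alpha t\}$.

**Lemma 1.** *If the observer has the target in range at times $s\le t$, then $[s,t]$ is a shift. Conversely, it can keep the target in range throughout any shift. The pairs $(s,t)$ that are shifts form a compact convex set. Every subinterval of a shift is a shift, and no shift is longer than $\bar p\triangleq2/(1-\alpha)$.*

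*Proof.* For the first claim, take $M=O(s)$.

For the converse, let $\ell=t-s$. The observer reaches $M$ at time $s$ by at most two straight legs. It then holds the heading from $M$ toward $T(t)$, or any heading if these points coincide. Since

$$\ell-1\le|M-T(t)|\le1+\alpha\ell,\tag{2}$$

the range at time $t$ is $\big||M-T(t)|-\alpha\ell\big|\le1$. The distance between two uniformly moving points is convex in time, so it is at most one on $[s,t]$. The statement on subintervals follows from these two claims.

The conditions (1) are closed and jointly convex in $(M,s,t)$. They imply $t-|P|\le|P-T(t)|\le1+\alpha t$, and hence

$$t\le(|P|+1)/(1-\alpha).\tag{3}$$

This gives compactness. Lastly, (2) gives $\ell\le\bar p$. ∎

A *plan* for the team is therefore a choice of at most one shift per observer. Let $S(\ell)$ denote the interval of start times of shifts of length $\ell$, written $S_i(\ell)$ for observer $i$. The system (1) has fixed size. Thus the length of the longest shift, and the endpoints of $S(\ell)$ for rational $\ell$, are algebraic numbers of bounded degree. They can be computed and compared in polynomial time [16].

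Next, introduce the coordinates

$$h\triangleq1-\beta x+\alpha y,\qquad \tau\triangleq(y+\alpha)/\beta^2,$$

so that

$$x=\beta(1+\alpha\tau)-h/\beta,\qquad y=\beta^2\tau-\alpha.\tag{4}$$

Here $h$ is the height by which the observation disk protrudes above the Decision Line of [4].

**Lemma 2.** *Let $|P|>1$. The window is nonempty exactly when $\tau>0$ and $h\ge0$. It is then $[\tau-w,\tau+w]$, where $\beta^2w^2=h(1+\alpha\tau+x/\beta)$. In particular,*

$$h(1+\alpha\tau)\le\beta^2w^2\le2h(1+\alpha\tau).\tag{5}$$

*Proof.* Expanding and using (4),

$$(1+\alpha t)^2-|P-T(t)|^2=h(1+\alpha\tau+x/\beta)-\beta^2(t-\tau)^2 .$$

This concave parabola is negative at $t=0$. It is nonnegative at some positive time exactly when its vertex $\tau$ is positive and $h\ge0$, and both roots are then positive. The bounds (5) follow from $0\le x/\beta\le1+\alpha\tau$. ∎

For $0\le h\le1$, put

$$q\triangleq\sqrt{h(2-h)},\qquad p\triangleq2(\beta q+\alpha h)/\beta^2 .$$

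Since $q\ge\sqrt h$ and $\beta q+\alpha h\le\sqrt{q^2+h^2}=\sqrt{2h}$,

$$2\sqrt h/\beta\le p\le4\sqrt h/\beta^2.\tag{6}$$

The value $p$ is the optimal time found in [4] for the limited-observation region $\mathscr B_2$. A direct proof is included, together with a condition for other intervals to be shifts.

**Lemma 3.** *Let $|P|>1$, $\tau>0$, and $0\le h\le1$. No shift is longer than $p$. If also $h>0$ and $\tau\ge p/2$, then an interval of length $\ell$ and midpoint $\mu$ is a shift whenever*

$$\frac{\ell}{p}+\frac{|\mu-\tau|}{w}\le1.\tag{7}$$

*Proof.* In the orthonormal basis $u=(\alpha,\beta)$, $v=(\beta,-\alpha)$,

$$T(t)=\beta t\,u-\alpha t\,v,\qquad P=(\beta\tau-\alpha h/\beta)\,u+(1-h)\,v .$$

Given a shift $[s,s+\ell]$, write $M-T(s)=\xi u+(1-g)v$. The first condition in (1) gives $g\le h$. The second gives $g\ge0$ and $\xi^2\le g(2-g)\le q^2$. The third gives

$$(\beta\ell-\xi)^2\le g(2-g)+2\alpha g\ell\le q^2+2\alpha h\ell .$$

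If $\beta\ell\le q$, then $\ell\le p$. Otherwise $(\beta\ell-q)^2\le q^2+2\alpha h\ell$, which again gives $\ell\le p$.

Now take $s=\tau-p/2$ and $M=P-\alpha s\,v$. Then $M-T(s)=qu+(1-h)v$ is a unit vector, and

$$|M-T(s+p)|^2=(1+\alpha p)^2+p(\beta^2p-2\beta q-2\alpha h)=(1+\alpha p)^2 .$$

Hence $[\tau-p/2,\tau+p/2]$ is a shift. Every interval satisfying (7) is a convex combination of this shift and a shift $[t,t]$ with $t$ in the window. ∎

For the team, let $K$ be the largest power of two not exceeding $\min\{N,\max\{1,\tfrac\beta4\sqrt{\alpha d}\}\}$. Then

$$1\le K\le N,\qquad N/K=O(\Gamma).\tag{8}$$

The next lemma shows that shortening a shift by $\eta$ allows it to slide by $K\eta$.

**Lemma 4.** *If $[s,s+\ell]$ is a shift of observer $i$ and $0<\eta<\ell$, then $S_i(\ell-\eta)$ contains $s$ and has length at least $K\eta$.*

*Proof.* First, the window has length at least $K\ell$. For $K=1$, this holds because the window contains the shift.

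For $K\ge2$, one has $|P_i|>1$, so Lemma 2 applies. Moreover, $\ell\le4\sqrt h/\beta^2$. This follows from Lemma 3 and (6) if $h\le1$, and from $\bar p\le4/\beta^2$ if $h>1$. Since $\tau$ lies in the window,

$$d\le\tau+(1+\alpha\tau)\le2(1+\alpha\tau)/\alpha .$$

By (5), $2w\ge\tfrac\beta2\sqrt{1+\alpha\tau}\,\ell\ge K\ell$.

Now combine $[s,s+\ell]$, with weight $1-\eta/\ell$, and $[t,t]$, with weight $\eta/\ell$. As $t$ runs over the window, the resulting shifts have length $\ell-\eta$. Their start times fill an interval that contains $s$ and has length at least $K\eta$. ∎

## IV. Lower Bound: Hard Teams

### A. Squads

A *squad* is a group of observers with a common starting point. It can cover nearly all of its window and nothing outside it.

**Lemma 5.** *Suppose all hypotheses of Lemma 3 hold, and let $0<\varepsilon<w$. A squad of $2\lceil(2w/p)\ln(w/\varepsilon)\rceil$ observers can cover $[\tau-w+\varepsilon,\tau+w-\varepsilon]$.*

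*Proof.* Work outward from $\tau$. Suppose coverage has reached $\tau+w-g$, with $0<g\le w$. Give the next observer the adjacent interval of length $\ell=gp/(2w)$. Since $p\le2w$, one has $\ell\le g$, and so

$$\frac\ell p+\frac{w-g+\ell/2}{w}\le\frac g{2w}+1-\frac g{2w}=1 .$$

By (7), the interval is a shift. Each observer therefore multiplies $g$ by $1-p/(2w)\le e^{-p/(2w)}$. The left half is treated in the same way. ∎

### B. Construction

An instance of 3-Partition consists of positive integers $B,a_1,\dots,a_{3n}$ with $B/4<a_j<B/2$ and $\sum a_j=nB$. It is *solvable* if the $a_j$ can be split into $n$ groups of sum $B$. Such groups are necessarily triples. Deciding solvability is NP-complete even when the integers are written in unary [12].

Choose integers $E\ge100nB/\beta^2$ and $m\ge1$, and set

$$\sigma=\min\Big\{1,\frac E{m+1}\Big\},\qquad \gamma=\frac\sigma{16B},\qquad \Lambda=(m+1)\sigma E\le E^2 .$$

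**Definition 2.** The *mission interval* is $[E^2/\alpha,\,E^2/\alpha+\Lambda]$. For $k=1,\dots,m$, *stage* $k$ has the reference time $c_k=E^2/\alpha+k\sigma E$ and the $n$ open *gaps*

$$\big(c_k+2j\sigma,\;c_k+(2j+1)\sigma\big),\qquad j=0,\dots,n-1 .$$

The rest of the mission interval consists of $nm+1$ closed intervals, called *walls*. Their lengths lie between $\sigma$ and $\sigma E$.

Every observer will have $\tau$ in the mission interval and $0<h\le1$. For such parameters, (4) gives $x\ge0$ and $y\ge\beta^2E^2/2>1$, and (6) gives $\tau\ge p/2$. Thus Lemmas 2, 3, and 5 apply. Since $E^2\le1+\alpha\tau\le2E^2+1$, (5) and (6) yield

$$\beta E/4\le w/p\le3E/2.\tag{9}$$

The team has two kinds of members.

1. Each wall receives a squad of $6E\lceil\log_2(16BE)\rceil$ observers. The squad's window lies inside the wall and misses at most $\gamma/2$ at either end.
2. Each stage $k$ receives $3n$ *item observers*. The $j$th has $|\tau-c_k|\le\gamma$ and

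$$\sigma a_j/B+3\gamma\le p\le\sigma a_j/B+4\gamma.\tag{10}$$

**Lemma 6.** *Such a team, with rational starting points, can be computed in time polynomial in $E$ and $m$. It satisfies*

$$d\ge\beta^2E^2/2,\qquad N\le30\,nmE\lceil\log_2(16BE)\rceil.\tag{11}$$

*Proof.* Fix $\tau$. As $h$ increases from $0$ to $1$, $w$ increases continuously from $0$ to at least $E$, and $p$ increases from $0$ to at least $2$.

For a wall, take $\tau$ to be its midpoint, and choose $h$ so that $w$ equals its half-length minus $\gamma/4$. For an item observer, take $\tau=c_k$, and choose $h$ so that $p$ is the midpoint of (10). In the first case $\sigma/4\le w\le E/2$, and in the second $\sigma/4\le p\le1/2$. By (5) and (6), $c\sigma^2/E^2\le h\le1/4$ for a constant $c>0$.

The quantities $h$ and $\tau$ are affine in $P$, and $w^2$ and $q^2$ are quadratic in $P$. Also, $|P|$, $1/\sigma$, and $1/\gamma$ are bounded by polynomials in $Em$. Hence, for a suitable constant $C$, moving $P$ by at most $(Em)^{-C}$ preserves $0<h\le1$ and changes each of $\tau,w,p$ by at most $\gamma/8$. Such a change preserves all the requirements. A rational point of this accuracy is found by bisection on $h$ and by (4).

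The bound on $d$ follows from the bound on $y$. The bound on $N$ follows by counting. ∎

### C. Value of the Constructed Team

**Lemma 7.** *If the instance is solvable, then $V^*\ge U^*\ge\Lambda-2\gamma\ge m\sigma E$.*

*Proof.* Apply Lemma 5 with $\varepsilon=\gamma/2$. Here $2w/p\le3E$ and $w/\varepsilon\le16BE$. Each squad therefore covers its wall except for at most $\gamma$ at either end.

In each stage, assign one triple of the partition to each gap. Give the corresponding observers consecutive intervals of lengths $\ell=\sigma a_j/B+\gamma$, beginning $\gamma$ before the gap. These intervals cover the gap and at least $\gamma$ on each side. Each has $|\mu-\tau|\le3n\sigma$, while (9) and (10) give

$$\Big(1-\frac\ell p\Big)w=(p-\ell)\frac wp\ge2\gamma\cdot\frac{\beta E}4=\frac{\beta E\sigma}{32B}\ge3n\sigma .$$

By (7), they are shifts. The mission interval is thus covered except for at most $\gamma$ at each of its two ends. ∎

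**Lemma 8.** *If the instance is not solvable, then $U^*\le2\sigma E$ and $V^*\le\Lambda-4m\gamma$.*

*Proof.* Because $a_j\le(B-1)/2$, (10) gives $p<\sigma/2$ for every item observer. By (9), $w<3\sigma E/4$. Its window therefore lies in the mission interval and meets no gap of another stage. Its shift is shorter than any wall, so the shift meets at most one gap. Squads never observe the target during a gap.

Fix a plan and a stage. Assign each item observer of the stage to the gap that its shift meets, or to an arbitrary gap of the stage if there is none. The $n$ group sums of the $a_j$ total $nB$ and are not all equal to $B$. Hence some group has sum at most $B-1$, and it has at most three members. By (10), their shifts have total length at most

$$\sigma(B-1)/B+12\gamma=\sigma-4\gamma .$$

Thus, for each $k$, a set of measure at least $4\gamma$ in $[c_k,c_k+2n\sigma]$ is unobserved. Nothing is observed outside the mission interval. It follows that $V^*\le\Lambda-4m\gamma$ and $U^*\le\sigma(E+2n)\le2\sigma E$. ∎

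## V. Upper Bound: Relay Planning

### A. Unbroken Watch

**Lemma 9.** *A plan with an unbroken watch of length at least $KU^*/(128N)$ can be computed in polynomial time.*

*Proof.* Let $p^*$ be the length of the longest shift of any observer. Then $p^*\le U^*\le Np^*$, so assume $p^*>0$. Let $\mathcal L$ be the set of numbers $2^j$, $j\in\mathbb Z$, in $[p^*/(8N),p^*]$.

For a closed interval $J$, let $g_i(J)$ be the largest $\ell\in\mathcal L$ with $J\subseteq S_i(\ell)$, or zero if there is none. Put

$$\varphi(J)=\min\Big\{|J|,\ \sum_i g_i(J)\Big\}.$$

Starting at the left end of $J$, let the observers with $g_i(J)>0$ take consecutive shifts of lengths $g_i(J)$, for as long as the start time lies in $J$. This gives an unbroken watch of length at least $\varphi(J)$.

Enlarging $J$ to the intersection of the intervals $S_i(g_i(J))$ with $g_i(J)>0$ does not decrease $\varphi$. Hence $\varphi$ is maximized by trying all pairs of endpoints of the intervals $S_i(\ell)$, $\ell\in\mathcal L$.

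To bound the maximum, take an optimal plan covering $[A,A+U^*]$, and clip its shifts $[s_i,s_i+\ell_i]$ to that interval. Call $i$ *long* if $\ell_i\ge U^*/(2N)$. The long shifts have total length at least $U^*/2$. For each long $i$, choose $\ell_i'\in\mathcal L$ with $\ell_i/4<\ell_i'\le\ell_i/2$. Then $\sum\ell_i'\ge U^*/8$. By Lemma 4, $S_i(\ell_i')$ contains an interval through $s_i$ of length

$$z\triangleq KU^*/(4N)\le U^*/4 .$$

Choose $a$ uniformly in $[A-z,A+U^*+z]$, and let $J=[a,a+z/2]$. For each long $i$, the probability that $J\subseteq S_i(\ell_i')$ is at least $z/(4U^*)$. The expectation of $\sum g_i(J)$ is therefore at least $z/32$. Some $J$ has $\varphi(J)\ge z/32$, as required. ∎

### B. Total Time

In this subsection, time is measured in units of $\bar p$, so every shift has length at most one. Lemma 4 is unaffected by this scaling. Set

$$L=1+\log_2K,\qquad \Delta=2L+3,\qquad \lambda=2L\Delta+3 .$$

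**Definition 3.** A *block* is an interval $[k2^j,(k+1)2^j)$, with $k,j$ integers and $1\le2^j\le K$. Its *load* under a plan is the total length of the shifts that start in it.

The algorithm first chooses shifts that nearly respect the length of every block. It then shortens them so that they can slide, and finally it removes the overlaps.

**Lemma 10.** *A plan can be computed in polynomial time whose shift lengths sum to at least $V^*-2L-4$, and in which every block $J$ has load at most $|J|+\Delta$.*

*Proof.* Take an optimal plan, discard redundant shifts, and cut away the overlaps. Shrink each shift so that its endpoints lie on the grid $\frac1N\mathbb Z$, discarding it if no length remains. This loses at most $2$ in total.

For each observer $i$ and each $\ell\in\{1/N,2/N,\dots,1\}$, list the shifts of length $\ell$ that start at the first $2N^2$ grid points of $S_i(\ell)$, or at all of them if there are fewer. Any one shift of another observer overlaps fewer than $2N$ of these. An unlisted shift can therefore be replaced by a listed one of the same length without creating an overlap. So there is a plan of listed, nonoverlapping shifts with total length at least $V^*-2$. Its loads are at most $|J|+1$.

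Give each observer nonnegative weights, summing to one, on its listed shifts and on an idle option. By linear programming, maximize the weighted total length subject to weighted load at most $|J|+1$ in each block that contains a listed start. The optimum is at least $V^*-2$.

The weights are now rounded as in [13], [14]. Regard the loads and the total length as the rows of a nonnegative matrix. Each column has sum at most $L+1$. Suppose that $F>0$ weights are fractional. They belong to at most $F/2$ observers. Call a row *heavy* if its entries in the fractional columns sum to more than $2(L+1)$. Fewer than $F/2$ rows are heavy.

Consequently, some nonzero change of the fractional weights preserves all heavy rows and each observer's sum. Move in that direction until another weight reaches $0$ or $1$, and repeat. A row does not change while it is heavy, and afterwards it changes by at most $2(L+1)$ in total. The final integral weights give the required plan. ∎

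**Lemma 11.** *In polynomial time, the shifts of Lemma 10 can be shortened or discarded, at a total loss of at most $(8+20L)\lambda N/K$, so that the remaining lengths $\ell_i'>0$ have the following property. Every closed interval $H$ that contains at least one $S_i(\ell_i')$ satisfies*

$$\sum_{i:\ S_i(\ell_i')\subseteq H}\ell_i'\le|H|-1.\tag{12}$$

*Proof.* Denote the given shifts by $[s_i,s_i+\ell_i]$. Treat each block $J$ with $|J|\ge2\lambda$ separately. Among the shifts that start in $J$, *mark* the longest ones, one at a time, until those not marked in $J$ have total length at most $|J|-\lambda$.

Let $\eta_i$ be the largest of $8\lambda/K$ and the numbers $4|J|/K$ for the blocks $J$ in which $i$ is marked. Discard $i$ if $\eta_i\ge\ell_i$. Otherwise, set $\ell_i'=\ell_i-\eta_i$.

First, consider the loss. Suppose that $n_J$ shifts start in $J$ and that $k\ge1$ of them are marked in $J$. The load then exceeds $|J|/2$, so $n_J>|J|/2$. The first $k-1$ marked shifts have total length less than $\Delta+\lambda\le2\lambda$. Since they are the longest, their share of the count is at most their share of the load:

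$$\frac{k-1}{n_J}\le\frac{4\lambda}{|J|}.$$

Hence $k\le5\lambda n_J/|J|$, and the marks in $J$ contribute at most $20\lambda n_J/K$ to $\sum\eta_i$. Each shift starts in $L$ blocks, so $\sum\eta_i\le(8+20L)\lambda N/K$.

Next, consider (12). By Lemma 4, every $i$ counted there has $s_i\in H$ and $|H|\ge K\eta_i\ge8\lambda$. Also $K>8\lambda$, because $\eta_i<1$ for a retained shift.

The unit blocks that meet $H$ form an interval of length at most $|H|+2$. Partition this interval into maximal blocks. At most two blocks of each length below $K$ occur.

*Case 1: some block of the partition has length $K$.* Shifts marked in such a block have $\eta_i\ge4$ and were discarded. Each such block therefore contributes at most $K-\lambda$ to (12).

*Case 2: all blocks of the partition are shorter than $K$.* A longest one, $J$, satisfies $4|J|>|H|\ge8\lambda$. A retained shift marked in $J$ has $|S_i(\ell_i')|\ge4|J|>|H|$, so it is not counted. Hence $J$ contributes at most $|J|-\lambda$.

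In both cases, at most $2L$ other blocks remain, and each contributes at most its length plus $\Delta$. The sum in (12) is therefore at most $|H|+2+2L\Delta-\lambda=|H|-1$. ∎

**Lemma 12.** *Under (12), nonoverlapping shifts of lengths $\ell_i'$ for all retained observers can be found in polynomial time.*

*Proof.* Write $S_i(\ell_i')=[r_i,r_i']$, and use the earliest-deadline rule [15]. Whenever no shift is in progress, consider the unused observers whose $r_i$ has been reached, and start one with the smallest $r_i'$. It must be shown that no observer $j$ starts after $r_j'$.

Suppose that one does. Call $i$ *urgent* if $r_i'\le r_j'$, and *waiting* from $r_i$ until it starts. Let $r\le r_j$ be the least time such that some urgent observer is waiting at every instant of $H=[r,r_j']$.

A shift is in progress throughout $H$. Every observer that starts during $H$ is urgent, and it has $r_i\ge r$ by the minimality of $r$. It is thus counted in (12). So is $j$, which does not start during $H$. The shifts that start during $H$ therefore have total length less than $|H|-1$. A shift begun before $r$ occupies at most one more unit of $H$. These shifts cannot fill $H$, which is a contradiction. ∎

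## VI. Matching Bounds

The preceding lemmas are now combined. The speed ratio is any fixed rational $\alpha\in(0,1)$. The hardness statements apply even to estimating the optimal value from below, and hence also to producing a plan.

**Theorem 1 (unbroken watch).**

*(a) A plan whose unbroken watch is within a factor $O(\Gamma)$ of $U^*$ can be computed in polynomial time. For teams with $d\ge N^\theta$, $0\le\theta\le2$, this factor is $O(N^{1-\theta/2})$.*

*(b) Let $0\le\theta<2$ and $0<\delta<1-\theta/2$. For teams with $d\ge N^\theta$, it is NP-hard to approximate $U^*$ within a factor $N^{1-\theta/2-\delta}$.*

*Proof.* Part (a) follows from Lemma 9 and (8).

For (b), fix an integer $G\ge5/\delta$, and put

$$e=\lceil\theta G/2\rceil+1,\qquad f=G-e-2 .$$

Then $f-1\ge G(1-\theta/2)-5\ge G(1-\theta/2-\delta)>0$.

Given a unary instance of 3-Partition, let $X$ be the least integer with $X\ge100nB/\beta^2$ and $X\ge\lceil(e+1)\log_2X\rceil$. Apply Lemma 6 with $E=X^e$ and $m=X^f$. The reduction takes polynomial time, and (11) gives

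$$N\le X^{e+f+2}=X^G,\qquad d\ge X^{2e-1}\ge N^\theta .$$

In particular,

$$X^{f-1}\ge N^{1-\theta/2-\delta}.\tag{13}$$

By Lemmas 7 and 8, $U^*\ge m\sigma E$ if the instance is solvable, and $U^*\le2\sigma E$ otherwise. The ratio of these bounds is $m/2>X^{f-1}$. By (13), the stated approximation would decide solvability. ∎

The best-placed observer, acting alone, achieves at least $U^*/N$. The case $\theta=0$ shows that this exponent cannot be lowered in polynomial time unless P = NP.

**Theorem 2 (total time).**

*(a) A plan with total time at least $V^*-O(\Gamma\log^3N)$ can be computed in polynomial time. For teams with $d\ge N^\theta$, $0\le\theta\le2$, the loss is $O(N^{1-\theta/2}\log^3N)$. For arbitrary teams, a loss of $O(N^{2/3}\log^3N)$ is attainable.*

*(b) Let $1\le\theta<2$ and $0<\delta<1-\theta/2$. For teams with $d\ge N^\theta$, it is NP-hard to approximate $V^*$ within an additive error $N^{1-\theta/2-\delta}$.*

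*Proof.* Lemmas 10–12 give a loss of $O(L^3N/K)$, which is $O(\Gamma\log^3N)$ by (8).

For an arbitrary team, first discard the observers with $|P_i|\le N^{2/3}$. By (3), they can observe only during an initial interval of length $O(N^{2/3})$, so $V^*$ decreases by at most that amount. The remaining team has $\Gamma\le1+N^{2/3}$. This proves (a).

For (b), use the team from the proof of Theorem 1. Since $\theta\ge1$, one has $e>f$, and so $\sigma=1$. The bounds on $V^*$ in Lemmas 7 and 8 differ by

$$(4m-2)\gamma\ge\frac m{8B}>X^{f-1}.$$

The claim follows from (13). ∎

## VII. Scenarios

Two examples relate the relay to the single-observer solution.

### A. Scenario A - Covering a Window

Consider the limited-observation example of [4], in which $\alpha=0.8$, $R=2$, and the observer starts at $(5,2)$. After scaling by $R$,

$$h=0.3,\qquad \tau=5,\qquad p\approx3.7138,\qquad w\approx2.7639 .$$

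In the original units, Lemma 3 gives the longest shift $[6.2862,13.7138]$, in agreement with [4]. The window is approximately $[4.47,15.53]$.

Three observers at this point cover the whole window. The first heads for the target's position at the start of the window and then applies the Phase-II law of [4], covering $[4.47,8.44]$. The second takes the longest shift. The third heads for the target's position at the end of the window, covering $[11.56,15.53]$. The watch grows from $7.43$ to $11.06$, and further observers at the same point add nothing.

### B. Scenario B - A Distant Base

Let $N$ observers share a point that satisfies all hypotheses of Lemma 3, with $N\le w/p$. By (5) and (6), a distance of order $N^2$ suffices. If each observer follows its individually optimal path, all observe during the same interval of length $p$.

Instead, lay $N$ intervals of length $2p/3$ end to end, centered at $\tau$. Their midpoints lie within $Np/3\le w/3$ of $\tau$, so they are shifts by (7). Coordination thus lengthens the watch by a factor of at least $2N/3$. For any team with $d\ge N^2$, Theorem 1(a) finds a constant fraction of the optimal watch.

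## VIII. Conclusion

The closed-form solution for one slower observer has no efficient exact counterpart for teams unless P = NP, even when the observers are identical and the course is known. For observers that start at distance at least $RN^\theta$, the optimal exponent of polynomial-time approximation is then $1-\theta/2$. This holds for the ratio in the unbroken watch when $0\le\theta<2$, and for the additive loss in total time when $1\le\theta<2$. For total time with unrestricted starting points, Theorem 2 places the exponent between $1/2$ and $2/3$. Its exact value remains open, as does the effect of requiring a minimum separation between observers.
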